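\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\tto{\rightrightarrows}
\def\hY{\widehat{Y}}
\def\hF{\widehat{F}}
\def\hG{\widehat{G}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\subjclass{47J07, 49J53, 47H04, 47A06, 46A08}

\title[Regularity in an incomplete target space]{Perturbation Stability of Metric Regularity in an Incomplete Target Space: Counterexamples and Exact Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cibulka and Roubal proved that metric regularity of a mapping from a complete space into a possibly incomplete space $Y$ survives set-valued perturbations with a small Lipschitz constant, provided that the sum has a closed graph. We ask for which normed spaces $Y$ it is enough that each summand has a closed graph. For general perturbations, this is so exactly when $Y$ is complete. For convex-valued perturbations, $Y$ has to be barrelled, but it need not be complete. For mappings on a Banach space with convex or linear graphs, we give necessary and sufficient conditions when $Y$ is separable, incomplete, and carries a finer complete norm. In the linear case, the condition is strict cosingularity of the embedding of this Banach space into the completion of $Y$. For example, in $C[0,1]$ with the $L^p$-norm, $1\le p<\infty$, stability for convex graphs holds if and only if $p=1$. The counterexamples perturb the inverse of a bounded linear operator by a mapping with an arbitrarily small Lipschitz constant.
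\end{abstract}

\keywords{metric regularity, perturbation stability, incomplete normed space, barrelled space, strictly cosingular operator}

\maketitle

\section{Introduction}

The set-valued form of Milyutin's theorem concerns a mapping $F:X\tto Y$ which is (metrically) regular with a constant $\kappa$ and a mapping $G:X\tto Y$ which is Hausdorff-Lipschitz with a constant $\ell<1/\kappa$. It asserts that $F+G$ is regular with the constant $\kappa/(1-\kappa\ell)$. R.~Cibulka and T.~Roubal \cite{CR} prove it, together with its local and semi-local versions, in two settings:
\begin{itemize}
\item[(S$_1$)] the graphs of $F$ and $G$ are complete;
\item[(S$_2$)] $X$ is complete and the graph of $F+G$ is closed.
\end{itemize}
The second setting allows an incomplete target. Such a target appears, for example, when continuous functions are measured in an integral norm. The price is an assumption on the sum itself, which does not follow from the closedness of the graphs of the summands. We investigate when this price has to be paid.

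Let $Y$ be a normed space. We call a pair $F,G:X\tto Y$ \emph{admissible} if $X$ is a complete metric space, both graphs are closed, $F$ is regular with a constant $\kappa$, and $G$ is Hausdorff-Lipschitz with a constant $\ell<1/\kappa$. We consider four properties of $Y$. Each says that $F+G$ is regular with the constant $\kappa/(1-\kappa\ell)$, namely
\begin{itemize}
\item[(P$_1$)] for every admissible pair;
\item[(P$_2$)] for every admissible pair such that $G$ has convex values;
\item[(P$_3$)] for every admissible pair such that $X$ is a Banach space and both graphs are convex;
\item[(P$_4$)] for every admissible pair such that $X$ is a Banach space and both graphs are linear subspaces.
\end{itemize}
Each property implies the next one. The closest earlier work is the following.

\smallskip
\paragraph*{\bf (A) Complete graphs.}
Every Banach space has (P$_1$). This goes back to \cite{DMO,U96}, see \cite[Corollary 3.2]{CR}. The approach via coincidence points \cite{A07,AAGDO,DF} needs only one of the two graphs to be complete, the other being closed, see \cite[Section 4]{CR}. In an admissible pair, both graphs may be incomplete.

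\smallskip
\paragraph*{\bf (B) A closed sum, or approximate solutions.}
For an arbitrary $Y$, the conclusion holds when $F+G$ has a closed graph \cite[Corollary 3.11]{CR}. In particular, it holds when $G$ is single-valued. Later, Cibulka \cite{C23} removed all completeness and closedness assumptions, obtaining almost regularity of the sum, that is, approximate solvability. The properties above concern exact solvability.

\smallskip
\paragraph*{\bf (C) Characterizations of completeness.}
J.M.~Borwein \cite{B83} showed that a normed space is complete if every contraction on it has a fixed point; see \cite{Cob} for related statements. There, the incomplete space is also the domain. Our domain is complete, so by {\bf (B)} no single-valued perturbation detects the incompleteness of $Y$.

\smallskip
\paragraph*{\bf (D) Linear theory.}
Linear relations between normed spaces are treated in \cite{Cross}. Strictly cosingular operators were introduced by A.~Pe\l czy\'nski \cite{P}, and they preserve lower semi-Fredholm operators under addition \cite{V}. The sufficiency part of our result on (P$_4$) is close to this fact, although we prove it directly.

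\medskip
We prove the following statements, which are new as far as we know.
\begin{itemize}
\item (P$_1$) holds if and only if $Y$ is complete (Theorem~\ref{thmP1}). Hence there is no incomplete normed space in which the set-valued results of \cite{CR} in the setting (S$_2$) remain true with closed summands in place of a closed sum.
\item (P$_2$) fails in every non-barrelled $Y$ (Theorem~\ref{thmP2neg}), in particular in every incomplete $Y$ having a finer complete norm. However, some dense hyperplane of $l^2$ has (P$_2$) (Theorem~\ref{thmP2pos}).
\item Let $Y$ be separable and incomplete, with a finer complete norm, and let $\hY$ be its completion. Then (P$_4$) holds if and only if every closed subspace $M\subset\hY$ with $M+Y=\hY$ has a finite codimension. The corresponding condition on closed convex sets characterizes (P$_3$) (Theorem~\ref{thmP34}).
\end{itemize}
The four properties are mutually distinct and none of them is automatic:
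\begin{center}
\begin{tabular}{l|cccc}
$Y$ & (P$_1$) & (P$_2$) & (P$_3$) & (P$_4$)\\ \hline
a Banach space & yes & yes & yes & yes\\
a suitable dense hyperplane of $l^2$ & no & yes & yes & yes\\
$C[0,1]$ with the $L^1$-norm & no & no & yes & yes\\
$bv_0$ with the supremum norm & no & no & no & yes\\
$C[0,1]$ with the $L^p$-norm, $1<p<\infty$ & no & no & no & no
\end{tabular}
\end{center}

\medskip
Section~\ref{scTools} contains a regularity criterion, a way of localizing counterexamples, and two lemmas on incomplete spaces. The statements above are proved in Section~\ref{scPS}, and Section~\ref{scCR} describes what remains open.

\medskip
\paragraph{\bf Notation and terminology.}
Vector spaces are real. Closed and open balls are denoted by $B[x,r]$ and $B(x,r)$, and $[t]^+:=\max\{t,0\}$. We identify $Y^*$ with $\hY^*$. A normed space $Y$ is \emph{barrelled} if every pointwise bounded subset of $Y^*$ is bounded. Standard facts on Banach spaces can be found in \cite{AK}.

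Let $\kappa,\ell>0$. A mapping $G$ between metric spaces is \emph{Hausdorff-Lipschitz with the constant $\ell$}, briefly \emph{$\ell$-Lipschitz}, if its values are non-empty and $\dist(w,G(u))\le\ell\,d(x,u)$ whenever $w\in G(x)$. The definition via closed balls used in \cite{CR} is then satisfied with any larger constant. If such a mapping has closed values, then it has a closed graph. A mapping $F$ with a non-empty graph is \emph{regular with the constant $\kappa$} if
$$
\dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\big)\quad\text{for all } x \text{ and } y,
$$
that is, if $F^{-1}$ is $\kappa$-Lipschitz. Suppose that $X$ is normed and $0\in F(0)\cap G(0)$. As in \cite[Definition 3.6]{CR}, the pair $(F,G)$ is \emph{sum-stable} around the origin if for each $\beta>0$ there is an $\alpha>0$ such that each $v\in(F+G)(x)$ with $\|x\|,\|v\|<\alpha$ equals $z+w$ for some $z\in F(x)$ and $w\in G(x)$ with $\|z\|,\|w\|<\beta$.

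\section{General Tools}\label{scTools}

\subsection{A density criterion}
We start with the usual form of Nadler's iteration \cite{N}, cf. \cite{A07,DF}.

\begin{lemma}\label{lemIter}
Let $X$ be a complete metric space and $Z$ be a Banach space. Consider a $\kappa$-Lipschitz $R:Z\tto X$ and an $\ell$-Lipschitz $\Gamma:X\tto Z$, both with closed values, where $\kappa\ell<1$. Let $\lambda>1/(1-\kappa\ell)$. Then for each $(x,w)\in\gph\Gamma$ there is a pair $(x',w')\in\gph\Gamma$ such that $x'\in R(w')$,
$$
d(x,x')\le\lambda\dist(x,R(w)),\quad\text{and}\quad\|w-w'\|\le\lambda\ell\dist(x,R(w)).
$$
\end{lemma}
\begin{proof}
Pick a $\theta>1$ such that $\theta^2\le\lambda(1-\theta^2\kappa\ell)$. Let $(x_0,w_0):=(x,w)$. Given $(x_k,w_k)\in\gph\Gamma$, put $\rho_k:=\dist(x_k,R(w_k))$. Choose $x_{k+1}\in R(w_k)$ with $d(x_k,x_{k+1})\le\theta\rho_k$ and then $w_{k+1}\in\Gamma(x_{k+1})$ with $\|w_k-w_{k+1}\|\le\theta^2\ell\rho_k$. Then $\rho_{k+1}\le\theta^2\kappa\ell\rho_k$. Hence the sequence converges, and its limit has the required properties.
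\end{proof}

Let $(F,G)$ be admissible. Denote by $\hG(x)$ the closure of $G(x)$ in $\hY$, and by $\hF$ the mapping whose graph is the closure of $\gph F$ in $X\times\hY$. Then $\hG$ is $\ell$-Lipschitz, $\hG(x)\cap Y=G(x)$, and $\hF(x)\cap Y=F(x)$. For $y\in\hY$, define a closed set
$$
\Sigma(y):=\big\{(x,w)\in X\times\hY:\ w\in\hG(x)\text{ and }y-w\in\hF(x)\big\}.
$$

\begin{proposition}\label{propCrit}
Let $(F,G)$ be admissible. Then $\hF^{-1}$ is $\kappa$-Lipschitz and $\Sigma(y)\ne\emptyset$ for each $y\in\hY$. If $\Sigma(y)\cap(X\times Y)$ is dense in $\Sigma(y)$ for each $y\in Y$, then $F+G$ is regular with the constant $\kappa/(1-\kappa\ell)$.
\end{proposition}
\begin{proof}
The first claim is standard, cf. \cite[Proposition 2.40]{I}. Fix $(x_0,z_0)\in\gph F$, $b\in\hY$, and $\eta>0$. Choose $z_k\in Y$ converging to $b$ with $\sum_{k\ge0}\|z_{k+1}-z_k\|<\|z_0-b\|+\eta$. Then choose $x_{k+1}\in F^{-1}(z_{k+1})$ with $d(x_k,x_{k+1})\le\kappa\|z_{k+1}-z_k\|+2^{-k}\eta$. The points $x_k$ converge to a point of $\hF^{-1}(b)$. Letting $\eta\downarrow0$, we get $\dist(x_0,\hF^{-1}(b))\le\kappa\|z_0-b\|$. By continuity, this extends to all $(x_0,z_0)\in\gph\hF$.

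Thus Lemma~\ref{lemIter} applies to $R:=\hF^{-1}(y-\cdot)$ and $\Gamma:=\hG$, and so $\Sigma(y)\neq\emptyset$. Now let $y\in Y$, $\lambda>1/(1-\kappa\ell)$, and $v=z+w$, where $z\in F(x)$ and $w\in G(x)$. As $\dist(x,R(w))\le\kappa\|y-v\|$, there is a pair $(x',w')\in\Sigma(y)$ with $d(x,x')\le\lambda\kappa\|y-v\|$. Every $(x'',w'')\in\Sigma(y)$ with $w''\in Y$ satisfies $y\in(F+G)(x'')$. So the density assumption yields $\dist(x,(F+G)^{-1}(y))\le\lambda\kappa\|y-v\|$. It remains to take the infimum over $v$ and $\lambda$.
\end{proof}

\subsection{Localization of counterexamples}
We want our examples to rule out the local statements as well.

\begin{definition}\label{defStrong}
Property (P$_i$) \emph{fails strongly} in $Y$ if there are a Banach space $X$ and a linear operator $T:Y\to X$ of norm one such that $F:=T^{-1}$ has the following property. For each $\ell\in(0,1)$ there is an $\ell$-Lipschitz $G:X\tto Y$, with a closed graph and $0\in G(0)$, such that
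\begin{itemize}
\item[(a)] the pair $(F,G)$ is of the type considered in (P$_i$) and is sum-stable around the origin;
\item[(b)] $0$ is not an interior point of $\rge(F+G)$.
\end{itemize}
\end{definition}

Here $F$ is regular with the constant $1$. By (b), the sum is not regular around $(0,0)$, nor even semiregular at this point, with any constant.

\begin{proposition}\label{propLoc}
Let $X$ be a Banach space, let $T:Y\to X$ be linear with $\|T\|=1$, and let $F:=T^{-1}$. Assume that for each $\ell\in(0,1)$ there is an $\ell$-Lipschitz $G_0:X\tto Y$, with closed values and a bounded range, such that $0\notin\rge(F+G_0)$. Then {\rm(P$_1$)} fails strongly, with these $X$ and $T$ and with $G(0)=\{0\}$. If the mappings $G_0$ have convex values, then the same is true for {\rm(P$_2$)}.
\end{proposition}
\begin{proof}
Fix $\ell\le1/14$, a corresponding $G_0$, and an $r>0$ with $\rge G_0\subset B[0,r]$. It suffices to find a suitable $2\ell$-Lipschitz $G$. Choose $y_0\in Y$ such that $x_0:=Ty_0$ has the norm $\rho:=6r/\ell$. Put
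$$
\mu(x):=\min\big\{1,[2-6\|x-x_0\|/\rho]^+\big\}\quad\text{and}\quad G_1(x):=\mu(x)\,G_0(x-x_0).
$$
Then $G_1$ is $2\ell$-Lipschitz and equals $\{0\}$ outside $O:=B(x_0,\rho/3)$. The balls $2^{-k}O$, $k\ge0$, are pairwise disjoint and do not contain the origin. Let $G(x):=2^{-k}G_1(2^kx)$ if $x\in2^{-k}O$, and $G(x):=\{0\}$ if $x$ lies in none of the balls. The values of $G$ are closed, and they are convex if those of $G_0$ are.

The Lipschitz inequality with the constant $2\ell$ holds for any two points unless they lie in two different balls. In the latter case, the segment joining them contains a point outside all the balls, by connectedness, and we split the segment there. So $G$ is $2\ell$-Lipschitz. As $G(0)=\{0\}$, we have $\|w\|\le2\ell\|x\|$ for $w\in G(x)$, which gives sum-stability.

Suppose that $2^{-k}y_0\in F(x)+w$ with $w\in G(x)$. Then $x=2^{-k}x_0-Tw$, so $\|x-2^{-k}x_0\|\le\|x\|/7$. Hence $\|2^kx-x_0\|\le\rho/6$ and $\mu(2^kx)=1$. For $u:=2^kx-x_0$, we get $2^kw\in G_0(u)$ and $-2^kw\in F(u)$, a contradiction. Thus $\rge(F+G)$ contains none of the points $2^{-k}y_0$.
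\end{proof}

\subsection{Sequences in incomplete spaces}
The first statement is proved by a gliding hump argument.

\begin{lemma}\label{lemBasic}
Let $Y$ be a non-barrelled normed space and let $\varepsilon_n>0$, $n\in\mathbb N$. Then there is a basic sequence $(b_n)$ in $\hY$, with the basis constant at most $2$ and consisting of unit vectors of $Y$, such that $\alpha_n/\varepsilon_n\to0$ whenever $\sum_n\alpha_nb_n$ converges to a point of $Y$.
\end{lemma}
\begin{proof}
Let $\Phi\subset Y^*$ be pointwise bounded and unbounded. The seminorm $p(y):=\sup_{\varphi\in\Phi}|\varphi(y)|$ is unbounded on the unit sphere of $Y$. Hence it is unbounded on the unit sphere of each closed subspace of finite codimension. Mazur's construction of basic sequences requires only that each new vector lies in such a subspace. So we can find unit vectors $b_n\in Y$, with the basis constant at most $2$, and $\varphi_n\in\Phi$ such that
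$$
\varphi_k(b_n)=0\ \text{ for }k<n\quad\text{and}\quad|\varphi_n(b_n)|\ge\frac{n}{\varepsilon_n}\Big(1+\sum_{k<n}p(b_k)\Big).
$$
If $y=\sum_k\alpha_kb_k\in Y$, then $|\alpha_k|\le4\|y\|$ and $\varphi_n(y)=\sum_{k\le n}\alpha_k\varphi_n(b_k)$. Therefore $|\alpha_n\varphi_n(b_n)|\le p(y)+4\|y\|\sum_{k<n}p(b_k)$, and so $|\alpha_n|\le(p(y)+4\|y\|)\varepsilon_n/n$.
\end{proof}

By a \emph{two-norm space} we mean a normed space $(Y,\|\cdot\|)$ carrying a complete norm $\|\cdot\|_s\ge\|\cdot\|$. We write $Y_s:=(Y,\|\cdot\|_s)$, and $\|\psi\|_s$ denotes the norm of $\psi\in Y^*$ as a functional on $Y_s$. Unless $Y_s$ is mentioned, all notions, including separability and (P$_1$)--(P$_4$), refer to $\|\cdot\|$.

\begin{lemma}\label{lemBio}
An incomplete two-norm space $Y$ is not barrelled. Moreover, for any $\delta_n>0$, $n\in\mathbb N$, there is a biorthogonal system $(y_n,\psi_n)$ in $Y\times Y^*$ such that $\|y_n\|\le\delta_n$ and $\|\psi_n\|_s\le\delta_n$.
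\end{lemma}
\begin{proof}
Let $L\subset Y$ be a finite-dimensional subspace. The natural operator $Y_s\to\hY/L$ is not surjective, so its adjoint is not bounded below. Hence the set $\{\psi\in L^\perp:\|\psi\|_s\le1\}$ is unbounded in $Y^*$. As this set is pointwise bounded on $Y$, the first claim follows.

Suppose that $(y_m,\psi_m)$, $m<n$, have been found. Choose $\psi_n$ vanishing at these $y_m$, with $\|\psi_n\|_s\le\delta_n$, and with $\|\psi_n\|$ so large that some $v\in Y$ satisfies $\psi_n(v)=1$ and $\|v\|(1+\sum_{m<n}\|\psi_m\|\|y_m\|)\le\delta_n$. Put $y_n:=v-\sum_{m<n}\psi_m(v)y_m$.
\end{proof}

\section{Perturbation Stability and Its Failure}\label{scPS}

\subsection{Perturbations with closed values}
The values of our first perturbation are thin double cones whose common axis lies outside $Y$. The vertex moves along the axis with the variable $t$, although the cone changes very slowly in the Hausdorff distance.

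\begin{theorem}\label{thmP1}
A normed space $Y$ has {\rm(P$_1$)} if and only if it is complete. If $Y$ is incomplete, then {\rm(P$_1$)} fails strongly with $X=\R$, with $T$ being any prescribed functional of norm one, and with $G(0)=\{0\}$.
\end{theorem}
\begin{proof}
If $Y=\hY$, then Proposition~\ref{propCrit} applies. Let $Y\ne\hY$, let $T\in Y^*$ have norm one, and let $\ell\in(0,1)$. Pick $v\in Y$ with $Tv=1$ and $e\in\hY\setminus Y$. Subtracting a multiple of $v$, we may assume that $Te=0$. For $t\in\R$, put
$$
U(t):=\bigcup_{|s|\le1}B_{\hY}\big[e+sv,\ \ell\min\{|s+t|,1\}\big]\quad\text{and}\quad G_0(t):=U(t)\cap Y.
$$
The mapping $U$ is $\ell$-Lipschitz and has a bounded range. Its values are closed by the compactness of $[-1,1]$. For a fixed $t$, at most one of the balls has radius zero, and its center is a limit of the other centers. So $G_0(t)$ is dense in $U(t)$, and $G_0$ is $\ell$-Lipschitz too.

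Let $w\in G_0(t)$ lie in the ball indexed by $s$. As $e+sv\notin Y$, we have $s+t\ne0$. Therefore
$$
|t+Tw|\ge|t+s|-\|w-e-sv\|\ge(1-\ell)|t+s|>0,
$$
that is, $-w\notin T^{-1}(t)$. Hence $0\notin\rge(T^{-1}+G_0)$, and Proposition~\ref{propLoc} finishes the proof.
\end{proof}

The resulting pair meets all the assumptions of the following statements except for the closedness of the graph of the sum.

\begin{corollary}
Let $Y$ be any incomplete normed space. Theorem~3.10 and Corollaries~3.11, 3.13, and 3.15 of \cite{CR} become false for this $Y$ and $X=\R$ if the closedness of $\gph(F+G)$ is replaced by the closedness of $\gph F$ and $\gph G$. This remains so under any positive upper bound on $\kappa\ell$.
\end{corollary}

\subsection{Perturbations with convex values}
Convex values call for a different construction. We need weights depending on a sequence $a$ which are always unbounded but which, for a null sequence, are concentrated where $a$ is very small.

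\begin{lemma}\label{lemWeights}
There are bounded Lipschitz functions $\nu_n:l^\infty\to[0,\infty)$, $n\in\mathbb N$, such that
$$
\sup_n\nu_n(a)=\infty\ \text{ for }a\in l^\infty\quad\text{and}\quad\sum_n\nu_n(a)|a_n|\le\tfrac13\ \text{ for }a\in c_0.
$$
\end{lemma}
\begin{proof}
The functions $h_n(a):=1/n+\sup_{k\ge n}|a_k|-\limsup_k|a_k|$ are Lipschitz and tend to $0$ pointwise. They satisfy $h_n\ge1/n$ and $h_n-h_{n+1}\ge(n+1)^{-2}$. For $j,n\ge1$, let
$$
\chi_{j,n}:=\min\{1,n^2[8^{-j}-h_n]^+\},\quad\chi_{j,0}:=0,\quad p_{j,n}:=\chi_{j,n}-\chi_{j,n-1}.
$$
Fix $a$ and $j$. We have $\chi_{j,n}(a)>0$ for large $n$, and $\chi_{j,n}(a)>0$ implies $\chi_{j,n+1}(a)=1$. So the numbers $p_{j,n}(a)$, $n\in\mathbb N$, are non-negative, their sum is $1$, and at most two of them are non-zero. If $p_{j,n}(a)>0$, then $h_n(a)<8^{-j}$. In that case $8^j<n$, and also $|a_n|<8^{-j}$ provided that $a\in c_0$.

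Put $\nu_n:=\sum_j2^jp_{j,n}$. Only the indices $j$ with $8^j<n$ contribute, so $\nu_n$ is bounded and Lipschitz. For each $j$, we have $\sup_n\nu_n(a)\ge2^{j-1}$. If $a\in c_0$, then $\sum_n\nu_n(a)|a_n|\le\sum_j2^j8^{-j}=1/3$.
\end{proof}

\begin{theorem}\label{thmP2neg}
If a normed space $Y$ is not barrelled, then {\rm(P$_2$)} fails strongly, with $X=\hY$ and $T$ being the inclusion. In particular, a two-norm space has {\rm(P$_2$)} if and only if it is complete.
\end{theorem}
\begin{proof}
Here $F(x)=\{x\}\cap Y$. Fix $\ell\in(0,1)$. Let $M_n\ge1$ bound both the values and the Lipschitz constants of $\nu_1,\dots,\nu_n$, and let $\tau_n:=\ell/(2^{n+2}M_n)$. Apply Lemma~\ref{lemBasic} with $\varepsilon_{2n-1}:=\tau_n$ and $\varepsilon_{2n}:=1$. Extend the coordinate functionals of $(b_n)$ to $b_n^*\in\hY^*$ with $\|b_n^*\|\le4$, and put $a(x):=(b^*_{2n}(x))_n\in l^\infty$. For $x\in\hY$, define a continuous affine mapping $A_x:l^1\to\hY$ by
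$$
A_x(\alpha):=\sum_n\alpha_nb_{2n}+\sum_n\tau_n\Big(1-\sum_{k\le n}\nu_k(a(x))\,\alpha_k\Big)b_{2n-1}.
$$
Let $U(x)$ be the closure of $\{A_x(\alpha):\|\alpha\|_1\le1\}$ in $\hY$, and let $G_0(x):=U(x)\cap Y$. The latter set is convex and closed in $Y$. If $\|\alpha\|_1\le1$, then $\|A_x(\alpha)\|\le2$ and
$$
\|A_x(\alpha)-A_u(\alpha)\|\le\sum_n4\tau_nM_n\|x-u\|=\ell\|x-u\|.
$$
So $U$ is $\ell$-Lipschitz and has a bounded range.

Fix $x$. The functional $\alpha\mapsto\sum_k\nu_k(a(x))\alpha_k$ is unbounded on the space of finitely supported sequences with the $l^1$-norm. Hence the finitely supported $\alpha$ with $\|\alpha\|_1<1$ at which it equals $1$ are dense in the closed unit ball of $l^1$. For such an $\alpha$, both series defining $A_x(\alpha)$ terminate, so $A_x(\alpha)\in Y$. Thus $G_0(x)$ is dense in $U(x)$, and $G_0$ is $\ell$-Lipschitz.

Suppose that $0\in F(x)+G_0(x)$, that is, $w:=-x\in G_0(x)$. Like every point of $U(x)$, the point $w$ lies in the closed span of $(b_n)$ and satisfies
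$$
b^*_{2n-1}(w)=\tau_n\Big(1-\sum_{k\le n}\nu_k(a(x))\,b^*_{2k}(w)\Big)\quad\text{for each }n.
$$
Since $a(x)=-a(w)\in c_0$, Lemma~\ref{lemWeights} gives $b^*_{2n-1}(w)\ge2\tau_n/3$ for each $n$. As $w\in Y$, this contradicts the choice of $(b_n)$. Now apply Proposition~\ref{propLoc}. The last claim follows from Lemma~\ref{lemBio} and Theorem~\ref{thmP1}.
\end{proof}

One might expect (P$_2$) to fail in every incomplete space, but it does not. The proof combines Bernstein's transfinite construction with a Cantor scheme as in \cite{M}. Its core is that large values of $G$ force $\Sigma(y)$ to be large. This is in the spirit of J.~Saint Raymond's work on fixed point sets of set-valued contractions \cite{SR}.

\begin{theorem}\label{thmP2pos}
There is a dense hyperplane $Y$ of $l^2$ having {\rm(P$_2$)}.
\end{theorem}
\begin{proof}
Let $\mathfrak c$ be the cardinality of the continuum. List as $(K_\xi)_{\xi<\mathfrak c}$ all compact subsets of $l^2$ whose linear span has the dimension $\mathfrak c$. Every ball contains such a set. Fix a non-zero $e\in l^2$. By transfinite recursion, choose $y_\xi\in K_\xi$ outside the span of $\{e\}\cup\{y_\zeta:\zeta<\xi\}$. There is a hyperplane $Y$ (a linear subspace of codimension one) containing every $y_\xi$ but not $e$. It meets every $K_\xi$, so it is dense.

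Let $(F,G)$ be admissible, let $G$ have convex values, and let $y\in Y$. In view of Proposition~\ref{propCrit}, we assume that a non-empty relatively open set $\Omega\subset\Sigma(y)$ misses $X\times Y$, and we seek a contradiction.

\smallskip
\emph{Claim: for each non-empty open $\Omega'\subset\Omega$ and each finite-dimensional subspace $E\subset l^2$, there is a pair $(x,w)\in\Omega'$ with $w\notin E$.}

Pick $(x_0,w_0)\in\Omega'$. We may assume that $w_0\in E$. Let $P$ be the orthogonal projection onto $E$ and let $Q:=I-P$. Since $w_0\in\hG(x_0)\setminus G(x_0)$, the set $G(x_0)$, which is closed in $Y$, lies in no finite-dimensional subspace. Being convex, it contains a simplex of dimension greater than $\dim E$. So it contains two points $m\pm v$ with $v\ne0$ and $Pv=0$.

For $s\in[0,1]$, the mapping $R_s(w):=\hF^{-1}(y-Pw-sQw)$ is $\kappa$-Lipschitz because $\|P+sQ\|\le1$. Call $(x,w)\in\gph\hG$ an \emph{$s$-solution} if $x\in R_s(w)$. The $1$-solutions form $\Sigma(y)$, and $(x_0,w_0)$ is also a $0$-solution. Fix $\lambda>1/(1-\kappa\ell)$ and an integer $N\ge2\lambda$. Below, $\varepsilon\in(0,1)$ is small and the constants in $O(\cdot)$ do not depend on $\varepsilon$.

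First, we find a nearby $0$-solution with $Qw\ne0$. Apply Lemma~\ref{lemIter} to $R_0$ and $\Gamma:=(1-\varepsilon)\hG+\varepsilon m$, starting from $(x_0,(1-\varepsilon)w_0+\varepsilon m)$. We get a pair $(x_1,w_1)$ at the distance $O(\varepsilon)$ from $(x_0,w_0)$ such that
$$
x_1\in R_0(w_1)\quad\text{and}\quad w_1=(1-\varepsilon)g+\varepsilon m\ \text{ for some }g\in\hG(x_1).
$$
Choose the sign in $z:=w_1\pm\varepsilon v$ so that $\|Qz\|\ge\varepsilon\|v\|$. As $Pz=Pw_1$, we have $x_1\in R_0(z)$. Since $z=(1-\varepsilon)g+\varepsilon(m\pm v)$ and $\hG(x_1)$ is convex,
$$
\dist(z,\hG(x_1))\le\varepsilon\dist(m\pm v,\hG(x_1))\le\varepsilon\ell\,d(x_0,x_1)=O(\varepsilon^2).
$$
Pick $z'\in\hG(x_1)$ with $\|z'-z\|=O(\varepsilon^2)$. Then $\dist(x_1,R_0(z'))=O(\varepsilon^2)$. Lemma~\ref{lemIter}, applied to $R_0$ and $\hG$, yields a $0$-solution $(x_2,w_2)$ at the distance $O(\varepsilon^2)$ from $(x_1,z)$. For small $\varepsilon$, we have $0<\|Qw_2\|=O(\varepsilon)$.

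Second, we increase $s$ from $0$ to $1$ in $N$ steps. Let $(x,w)$ be an $s$-solution and let $s':=s+1/N\le1$. Then $\dist(x,R_{s'}(w))\le\kappa\|Qw\|/N$. Lemma~\ref{lemIter} yields an $s'$-solution $(x',w')$ such that
$$
d(x,x')\le\tfrac{\kappa}{2}\|Qw\|\quad\text{and}\quad\|w-w'\|\le\tfrac12\|Qw\|.
$$
In particular, $\frac12\|Qw\|\le\|Qw'\|\le\frac32\|Qw\|$. Starting from $(x_2,w_2)$, we arrive at a pair $(x,w)\in\Sigma(y)$ with $Qw\ne0$ whose distance from $(x_0,w_0)$ is $O(\varepsilon)$. For small $\varepsilon$, it lies in $\Omega'$. The claim is proved.

\smallskip
We now construct non-empty open sets $\Omega_\sigma\subset\Omega$, indexed by finite binary words, with $\Omega_\emptyset:=\Omega$. For each $n\ge1$, we require the following. Each set of level $n$ has diameter at most $2^{-n}$, and its closure lies in its predecessor. Whenever one point is picked from each of the $2^n$ sets of level $n$, the second components of these points are linearly independent.

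To pass to the next level, use the claim to pick successively two points in each current set, each having its second component outside the span of those picked before at this step. Then take small neighborhoods of these points. This works because linear independence of finitely many vectors is an open condition.

As $\Sigma(y)$ is complete, the scheme defines a continuous mapping from $\{0,1\}^{\mathbb N}$ into $\Omega$. Its second component sends distinct points to linearly independent vectors. The range of this component is therefore one of the sets $K_\xi$, and it meets $Y$. This contradicts the choice of $\Omega$.
\end{proof}

\subsection{Mappings with convex or linear graphs}
Throughout this subsection, $Y$ is a two-norm space.

\begin{definition}
A set $K\subset\hY$ is a \emph{supplement} of $Y$ if $K+Y=\hY$. It is \emph{thick} if $K+L$ has a non-empty interior for some finite-dimensional subspace $L\subset\hY$.
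\end{definition}

Thickness is a condition of the compactly epi-Lipschitzian type, cf. \cite{BLM}. A closed subspace is thick if and only if it has a finite codimension. By definition, the embedding $Y_s\to\hY$ is \emph{strictly cosingular} if every closed subspace of $\hY$ which is a supplement of $Y$ has a finite codimension.

\begin{theorem}\label{thmP34}
Let $Y$ be a separable incomplete two-norm space. Then
\begin{itemize}
\item[(i)] $Y$ has {\rm(P$_3$)} if and only if every closed convex supplement of $Y$ is thick;
\item[(ii)] $Y$ has {\rm(P$_4$)} if and only if the embedding $Y_s\to\hY$ is strictly cosingular.
\end{itemize}
If either property fails, then it fails strongly, with $X=\hY$, with $T$ being the inclusion, and with $\gph G$ being a convex cone in {\rm(i)} and a subspace in {\rm(ii)}.
\end{theorem}

We use the Robinson--Ursescu theorem \cite{R,U75} in the following form. \emph{Let $\Lambda$ be a bounded linear operator between Banach spaces and let $C$ be a closed convex subset of its domain.}
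\begin{itemize}
\item[(RU$_1$)] \emph{If $C$ is bounded, then $\Lambda(C)$ and its closure have the same interior.}
\item[(RU$_2$)] \emph{If $\Lambda(C)$ is the whole space and $q\in C$, then $\Lambda(C\cap B[q,1])$ is a neighborhood of $\Lambda q$.}
\end{itemize}
We treat (i) and (ii) together, the words in brackets referring to (ii). Sufficiency does not need separability.

\begin{proposition}\label{propSuff}
If every closed convex [and symmetric] supplement of a two-norm space $Y$ is thick, then $Y$ has {\rm(P$_3$)} [{\rm(P$_4$)}].
\end{proposition}
\begin{proof}
Let $(F,G)$ be admissible, with $X$ a Banach space and with convex [linear] graphs. The set
$$
C:=\{(x,z,w)\in X\times\hY\times Y_s:\ z\in\hF(x),\ w\in G(x)\}
$$
is closed and convex [a subspace]. Let $\Lambda(x,z,w):=z+w\in\hY$, and let $K_m$ be the closure of $\Lambda(C\cap B[0,m])$. We first show that $\Lambda(C)=\hY$.

Let $b\in\hY$. Picking $(x,w)\in\Sigma(b)$ and approximating $w$ by points of $G(x)$, we see that $\Lambda(C)$ is dense. Picking $x\in\hF^{-1}(b)$ and $w\in G(x)$, we get $b+w\in\Lambda(C)$; so $\Lambda(C)+Y=\hY$. By (RU$_2$), applied to $C\times Y_s$, some $K_m+Y$ has a non-empty interior. As $Y$ is a dense subspace, this set equals $\hY$. Hence $K_m$ is thick.

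Since $K_m$ is bounded, there are a ball $B[b_0,2r]$ and a finite set $H\subset\hY$ such that $B[b_0,2r]\subset K_m+\operatorname{conv}H$. By density, $H\subset K_n+B[0,r]$ for some $n\ge m$. Thus $B[b_0,2r]\subset2K_n+B[0,r]$. Comparing support functions, we get $B[b_0,r]\subset2K_n$. By (RU$_1$), the dense convex set $\Lambda(C)$ has an interior point, so it equals $\hY$.

Now fix $y\in Y$ and $(x,w)\in\Sigma(y)$ with $w\notin Y$. By (RU$_2$), there are a bounded $C'\subset C$ and a $\rho>0$ such that $B[y,\rho]\subset\Lambda(C')$. Given $w'\in G(x)$, let $t:=\|w'-w\|/\rho>0$ and find $q\in C'$ with $\Lambda q=y-(w'-w)/t$. Then
$$
(x'',z'',w''):=\frac{(x,y-w,w')+tq}{1+t}\in C\quad\text{and}\quad z''+w''=y.
$$
So $(x'',w'')\in\Sigma(y)\cap(X\times Y)$. This pair tends to $(x,w)$ in $X\times\hY$ as $w'\to w$. Proposition~\ref{propCrit} gives the conclusion.
\end{proof}

For necessity, we replace a given supplement by one described by countably many linear constraints. Let $J:=(-\infty,0]$ and $\pi(t):=[t]^+$ [let $J:=\{0\}$ and $\pi(t):=t$]. In both cases, $t-\pi(t)\in J$ and $|\pi(t)|\le|t|$.

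\begin{lemma}\label{lemSupp}
Let $Y$ be a separable two-norm space having a closed convex [and symmetric] supplement which is not thick. Then there are a $c>0$ and a biorthogonal system $(e_n,\varphi_n)$ in $Y\times Y^*$ such that
\begin{itemize}
\item[(a)] $\|\varphi_n\|=1$ and $\|\varphi_n\|_s\ge1/c$ for each $n$;
\item[(b)] the set $D:=\{x\in\hY:\varphi_n(x)=0\text{ for all large }n\}$ is dense in $\hY$;
\item[(c)] for each $x\in\hY$ there is a $w\in Y$ such that $\|w\|_s\le c\|x\|$ and $x+w\in M:=\{u\in\hY:\varphi_n(u)\in J\text{ for all }n\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be the supplement and let $V$ be the closed unit ball of $Y_s$. The set $K$ meets $Y$, so after a translation we may assume that $0\in K$ [no translation is needed]. By (RU$_2$), applied to $K\times Y_s$, there is an $r>0$ such that $B[0,r]\subset(K\cap B[0,1])+V$. Replace $K$ by $K\cap B[0,1]$ and put $c:=2/r$. For each finite-dimensional subspace $L$, the convex set $K+L$ is now closed and has an empty interior.

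Let $(d_n)$ be dense in $\hY$. Given $(e_m,\varphi_m)$, $m<n$, put
$$
L:=\spn\{d_1,\dots,d_n,e_1,\dots,e_{n-1}\},\qquad N_n:=c\Big(1+\sum_{m<n}\|e_m\|_s\Big),
$$
and $\eta_n:=\min\{r/2,2^{-n}/N_n\}$. Some point of norm less than $\eta_n$ lies outside $K+L$. Separating it from this set, we get $\varphi_n$ of norm one with $\sup_{K+L}\varphi_n<\eta_n$. Then $\varphi_n$ vanishes on $L$, and $|\pi(\varphi_n(k))|\le\eta_n$ for each $k\in K$. Moreover, $r\le\sup_K\varphi_n+\|\varphi_n\|_s$, so $\|\varphi_n\|_s>1/c$. Pick $v\in Y$ with $\varphi_n(v)=1$ and $\|v\|_s\le c$, and put $e_n:=v-\sum_{m<n}\varphi_m(v)e_m$. Then $\|e_n\|_s\le N_n$. The resulting system is biorthogonal and satisfies (a) and (b).

As $M$ is a cone, it suffices to prove (c) when $\|x\|=r$. Write $x=k+u$ with $k\in K$ and $u\in V$. The series in $w:=-u-\sum_n\pi(\varphi_n(k))e_n$ converges in $Y_s$, and $\|w\|_s\le2=c\|x\|$. Finally, $\varphi_n(x+w)=\varphi_n(k)-\pi(\varphi_n(k))\in J$ for each $n$.
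\end{proof}

\begin{proposition}\label{propNec}
Under the assumptions of Lemma~\ref{lemSupp}, if $Y$ is incomplete, then {\rm(P$_3$)} [{\rm(P$_4$)}] fails strongly in the way described in Theorem~\ref{thmP34}.
\end{proposition}
\begin{proof}
Let $F(x):=\{x\}\cap Y$, $x\in\hY$. Fix $\ell\in(0,1)$ and put $\theta:=\ell/(1+\ell)$. Choose $\delta_n>0$ such that $\sum_n\delta_n\le\theta$ and $\sum_n\delta_n\|e_n\|\le1/(2c)$. Take $(y_n,\psi_n)$ from Lemma~\ref{lemBio} and define
$$
G(x):=\{w\in Y:\ \varphi_n(x+w)+\psi_n(w)\in J\text{ for all }n\},\quad x\in\hY.
$$
The graph of $G$ is a closed convex cone [a closed subspace] in $\hY\times Y$. The pair $(F,G)$ is sum-stable because each $v\in(F+G)(x)$ decomposes as $x+(v-x)$.

First, we show that $G$ has non-empty values. The operator $A:Y_s\to\hY$ given by $Aw:=\sum_n\psi_n(w)e_n$ has norm at most $1/(2c)$. A point $w\in Y$ lies in $G(x)$ if and only if $x+w+Aw\in M$. Let $x_0:=x$. Given $x_k$, use (c) to find $w_k\in Y$ with $x_k+w_k\in M$ and $\|w_k\|_s\le c\|x_k\|$, and put $x_{k+1}:=Aw_k$. Then $\|x_k\|\le2^{-k}\|x\|$. So $w:=\sum_{k\ge0}w_k$ converges in $Y_s$, and $\|w\|_s\le2c\|x\|$. Since $x+w+Aw=\sum_{k\ge0}(x_k+w_k)\in M$, we have $w\in G(x)$.

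Second, we show that $G$ is $\ell$-Lipschitz. The function $\sigma(x):=\dist(0,G(x))$ is sublinear, and $\beta:=\sup_{\|x\|\le1}\sigma(x)\le2c$. Hence $\sigma$ is continuous. Let $x\in D$. The sum in $w:=-\sum_n\pi(\varphi_n(x))y_n$ is finite, and $\|w\|\le\theta\|x\|$. For each $n$, we have $\varphi_n(x)+\psi_n(w)\in J$, which means that $w\in G(x-w)$. Therefore
$$
\sigma(x)\le\sigma(x-w)+\sigma(w)\le(1+\beta)\|w\|\le(1+\beta)\theta\|x\|.
$$
By (b), we get $\beta\le(1+\beta)\theta$, that is, $\beta\le\ell$. The Lipschitz property follows because $G(x)+G(u-x)\subset G(u)$.

Finally, let $y\in\rge(F+G)$, say $y=x+w$ with $w\in G(x)$. Then $\varphi_n(y)\le-\psi_n(w)\le\delta_n\|w\|_s$ for each $n$. If $\rge(F+G)=Y$, then the functionals $\varphi_n/\delta_n$ are pointwise bounded on the Banach space $Y_s$, and hence bounded in its dual. This contradicts (a) because $\delta_n\to0$. So the cone $\rge(F+G)$ differs from $Y$, and $0$ is not an interior point of it.
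\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmP34}]
Propositions~\ref{propSuff} and \ref{propNec} give (i) and the last claim. They also show that (P$_4$) holds if and only if every closed convex symmetric supplement is thick. This condition clearly implies strict cosingularity. If it fails, then the set $M$ in Lemma~\ref{lemSupp}, with $J=\{0\}$, is a closed subspace of infinite codimension and a supplement of $Y$.
\end{proof}

We conclude with the remaining rows of the table in the introduction.

\begin{corollary}\label{corLp}
Let $1\le p<\infty$ and let $Y$ be $C[0,1]$ with the $L^p$-norm. If $p>1$, then {\rm(P$_4$)} fails strongly. If $p=1$, then $Y$ has {\rm(P$_3$)} but not {\rm(P$_2$)}.
\end{corollary}
\begin{proof}
With the maximum norm as $\|\cdot\|_s$, the space $Y$ is a separable incomplete two-norm space, and $\hY=L^p[0,1]$. By Theorem~\ref{thmP2neg}, it does not have (P$_2$).

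Let $p>1$ and let $(r_n)$ be the Rademacher functions. By Khintchine's inequalities, the operator $Wx:=(\int_0^1xr_n)_n$ is bounded from $L^p$ into $l^2$. They also show that the adjoint $a\mapsto\sum_na_nr_n\in L^1\subset Y_s^*$ of its restriction to $Y_s$ is bounded below. Hence $W(Y)=l^2$. So $\ker W$ is a supplement of infinite codimension, and Theorem~\ref{thmP34} applies.

Let $p=1$ and suppose that (P$_3$) fails. By Proposition~\ref{propSuff}, we can take $c$ and $\varphi_n\in L^\infty$ from Lemma~\ref{lemSupp}, with $J=(-\infty,0]$. Note that $\|\varphi\|_s=\|\varphi\|_{L^1}$ for $\varphi\in L^\infty$. If $\varphi$ is a sum of finitely many $\varphi_n$, then $\varphi\le0$ on $M$, and (c) gives
$$
\|\varphi\|_{L^\infty}\le c\|\varphi\|_{L^1}\le c\|\varphi\|_{L^2}.
$$
By (a) and (b), the sequence $(\varphi_n)$ is weak$^*$ null and $\|\varphi_n\|_{L^1}\ge1/c$. Passing to a subsequence, we may assume that $\int_0^1[\varphi_n]^+\ge1/(3c)$ for each $n$ and that $\sum_{m\ne n}|\int_0^1\varphi_m\varphi_n|\le1$. Then, for each $N$,
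$$
\sum_{n\le N}[\varphi_n]^+=\max_{I\subset\{1,\dots,N\}}\sum_{n\in I}\varphi_n\le c\sqrt{N+1}\quad\text{almost everywhere}.
$$
Integration gives $N/(3c)\le c\sqrt{N+1}$, which is false for large $N$.
\end{proof}

\begin{example}
Let $Y=bv_0$ consist of all $x\in c_0$ with $\|x\|_s:=\sum_n|x_n-x_{n+1}|<\infty$, and equip it with the supremum norm. It is a separable incomplete two-norm space with $\hY=c_0$. We show that it has (P$_4$) but not (P$_3$).

For $\varphi\in l^1$, we have $\|\varphi\|_s=\sup_n|\sum_{k\le n}\varphi_k|$. If a closed subspace $M$ is a supplement, then $Y_s\to c_0/M$ is surjective. So this norm is equivalent to the $l^1$-norm on $M^\perp$. Hence $M^\perp$ embeds both into $l^1$ and into the space of convergent sequences, which is isomorphic to $c_0$. Therefore $M^\perp$ is finite-dimensional, and (P$_4$) holds.

The positive cone $K$ of $c_0$ is a supplement, because $x+w\in K$ for $w:=(\sup_{k\ge n}|x_k|)_n\in Y$. Given a finite-dimensional $L\subset c_0$, pick a strictly positive $u\in c_0$ such that $\sup_n|z_n|/u_n<\infty$ for each $z\in L$. Then $\inf_nx_n/u_n>-\infty$ for each $x\in K+L$. The sequences $(a_n-t\sqrt{u_n})_n$, with $a$ finitely supported and $t>0$, violate this and are dense in $c_0$. So $K$ is not thick, and (P$_3$) fails.
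\end{example}

\section{Concluding remarks}\label{scCR}
We add two consequences and indicate the limits of our statements.

\paragraph*{\bf 1.}
If the embedding $Y_s\to\hY$ of a two-norm space is compact, then $Y$ has (P$_3$). Indeed, $Y$ is then separable, and a bounded weak$^*$ null sequence in $\hY^*$ is norm null in $Y_s^*$. So (a) and (b) in Lemma~\ref{lemSupp} cannot both hold, and Proposition~\ref{propSuff} applies. An example is $C^1[0,1]$ with the maximum norm. By Theorem~\ref{thmP2neg}, compactness does not help when only the values of $G$ are convex.

\paragraph*{\bf 2.}
Barrelledness is not sufficient even for (P$_4$). Let $Y$ be $C[0,1]$ with the $L^2$-norm, let $(F,G)$ be the linear pair from Proposition~\ref{propNec}, and let $y\in Y\setminus\rge(F+G)$. The second components of the points of $\Sigma(y)$ form an affine subspace $b+N$ missing $Y$. Choose a hyperplane $Y'$ of $L^2$ containing $N+Y$ but not $b$. Then $\hF(\cdot)\cap Y'$ and $\hG(\cdot)\cap Y'$ form an admissible linear pair in $Y'$ whose sum omits $y$. Like every hyperplane of a Banach space, $Y'$ is barrelled. Thus one dense hyperplane of the separable Hilbert space has (P$_2$), while another does not have (P$_4$).

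\paragraph*{\bf 3.}
We have no characterization of (P$_2$) among all normed spaces. The space in Theorem~\ref{thmP2pos} is obtained by transfinite recursion, and we do not know whether an incomplete space with (P$_2$) can be a Borel subset of a separable Banach space. We also do not know whether separability can be dropped from the necessity part of Theorem~\ref{thmP34}. Finally, \cite{CR} allows linear metric spaces as targets, whereas all our statements concern normed ones.

\end{document}
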